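# Hidden Convexity of Quadratic-Exponential Control at Every Risk Sensitivity for Linear Quantum Plants with One Sensor, Several Actuators and Noise Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the frequency-domain quadratic-exponential cost rate of an open quantum harmonic oscillator over stabilizing classical linear time invariant controllers of arbitrary order. This cost is not convex even in the Youla parameter, and earlier work provides first-order necessary conditions. We solve the problem globally, at every risk sensitivity, for regular plants with one measured channel, at least two controller outputs and noise rank at most two. The rank condition holds for any number of modes if there is a single input field, and for any number of fields if a single linear combination of plant variables is penalized. For these plants, the problem is equivalent to a convex program, every local minimum in the $\mathcal H_2$ norm is global, and there is at most one optimal controller. We give a necessary and sufficient condition of optimality and a criterion for existence, which can fail. A cavity filtering problem is solved explicitly beyond the classical breakdown point.

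## 1. Introduction

Linear quantum stochastic systems model optical and mechanical oscillators coupled to bosonic fields [1, 2]. When such a plant is monitored and driven by a classical controller, its mean square performance is optimized through the Riccati equations of linear quadratic Gaussian (LQG) control [3]. For classical plants, Riccati equations also solve the risk-sensitive problem [4–6]. Its infinite-horizon cost is an entropy integral, which is convex in the closed-loop transfer function [7].

Risk sensitivity has two quantum versions. One uses time-ordered exponentials [8]. The other is the quadratic-exponential functional (QEF), the exponential moment of an integral quadratic cost, which yields tail and robustness bounds [9, 10]. Its growth rate is computed in the frequency domain in [11] and in state space in [12]. Vladimirov, James and Petersen [13] posed the problem of minimizing this rate by measurement-based feedback. They derived first-order necessary conditions and proposed gradient descent from the LQG controller. Similar conditions for coherent controllers are given in [14].

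These results leave open whether an optimal controller exists, whether it is unique, and whether a stationary controller is optimal. The difficulty is a feature emphasized in [13]: a classical controller changes the two-point commutators of the penalized variables. This destroys convexity, and even the set of admissible closed-loop transfer functions can be nonconvex.

The present paper answers these questions at every risk sensitivity for regular plants with one sensor, at least two controller outputs and noise rank at most two. The class includes the multimode single-field filtering problems of [13] with positive definite weights, subject to the usual LQG regularity. Controllers are linear and time invariant, and their order is free.

The solution rests on two facts about the Gram function $F^*F$ of the closed-loop transfer function $F$. First, the cost is convex in $F^*F$ along all directions which measurement-based feedback can produce. Second, the Gram functions of finite-dimensional stabilizing controllers form a convex set.

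The second fact is proved by all-pass completion, a classical device [15], for which we adapt a formula used in [16] to approximate by inner functions. The resulting picture resembles the hidden convexity of trust region problems and their "hard case" [17, 18]. Optimization of general frequency-domain costs over analytic functions is studied in [19]. Convex liftings and the absence of spurious local minima for classical LQG and robust control are treated in [20–22], but those costs are already convex in the Youla parameter.

Section 2 describes the plants and controllers. Section 3 reduces the cost to a function of $2\times2$ matrices. Section 4 proves the two convexity properties. Section 5 gives the global solution, and Section 6 applies it to a cavity. Section 7 concludes. Appendix A contains an approximation lemma.

## 2. Quantum plant with measurement-based feedback

As in [13], the vector $X$ of $n$ plant variables, the observation $Z$ and the criterion process $\mathcal V$ satisfy

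$$
dX=(AX+EU)\,dt+B\,dW,\qquad dZ=CX\,dt+D\,dW,\qquad \mathcal V=SX+KU. \tag{1}
$$

All matrices are real, and $U$ is the $\mathbb R^d$-valued controller output. The quantum Wiener process $W$ consists of the $m$ quadratures of $m/2$ vacuum fields. Its Ito matrix is $I_m+iJ$, where $J=-J^{\mathrm T}$ is orthogonal. With $\Theta=-\Theta^{\mathrm T}$ the commutation matrix of $X$, physical realizability and the nondemolition property give

$$
A\Theta+\Theta A^{\mathrm T}+BJB^{\mathrm T}=0,\qquad \Theta C^{\mathrm T}+BJD^{\mathrm T}=0,\qquad DJD^{\mathrm T}=0. \tag{2}
$$

Put $P_1(s):=S(sI-A)^{-1}B$ and $P_2(s):=C(sI-A)^{-1}B+D$. The *noise rank* is the normal rank of $\begin{bmatrix}P_1\\P_2\end{bmatrix}$. Our standing assumptions are as follows.

**(A1)** The plant is *regular* in the usual LQG sense: $(A,E)$ is stabilizable, $(C,A)$ is detectable, $K^{\mathrm T}K\succ0$, $DD^{\mathrm T}\succ0$, and, for all real $\lambda$, the matrices $\begin{bmatrix}A-i\lambda I&E\\S&K\end{bmatrix}$ and $\begin{bmatrix}A-i\lambda I&B\\C&D\end{bmatrix}$ have full column and full row rank, respectively.

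**(A2)** The observation $Z$ is scalar, and the noise rank is at most two.

**(A3)** $d\ge2$.

For a single field ($m=2$), condition (A2) is automatic, whatever $n$, $S$ and $K$ are. It also holds for any $m$ if $Z$ is scalar and $\operatorname{rank}S\le1$, which allows arbitrary losses and detector inefficiency.

Let $\mathcal H_2$ be the Hardy space of $\mathbb C^d$-valued functions on the right half-plane with $Q(\bar s)=\overline{Q(s)}$, normed by $\|Q\|^2:=\int|Q|^2$. Its rational elements form $\mathcal{RH}_2$. Unless stated otherwise, integrals are over $\lambda\in\mathbb R$, and transfer functions are evaluated at $s=i\lambda$. For a real rational $T$, we write $T^\sim(s):=T(-s)^{\mathrm T}$, so that $T^\sim=T^*$ on the imaginary axis. We also put $\zeta(s):=(1-s)/(1+s)$.

Under (A1), the closed-loop transfer functions from $dW$ to $\mathcal V$ produced by strictly proper finite-dimensional stabilizing controllers are exactly

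$$
F=F_0+T_1QT_2,\qquad Q\in\mathcal{RH}_2; \tag{3}
$$

see [23, Chapters 12 and 14]. Here, $F_0$ is the strictly proper LQG closed loop, and $T_1$, $T_2$ are stable and real rational. They satisfy $T_1^*T_1=I_d$ and $T_2T_2^*=1$, and $T_2$ is a scalar rational multiple of $P_2$. We identify a controller with its Youla parameter $Q$. Irrational $Q\in\mathcal H_2$ represent controllers of infinite order.

With $L:=(i\lambda I-A)^{-1}$, the first equality in (2) gives $LBJB^{\mathrm T}L^*=\Theta L^*+L\Theta$. The other two then give $P_2JP_2^*=0$, and hence $T_2JT_2^*=0$.

Feedback changes $P_1$ only by a left multiple of $P_2$. Therefore, $F(I-T_2^\sim T_2)=P_1(I-T_2^\sim T_2)$ is independent of the controller, and it has rank at most one by (A2). Take a nonzero row of this matrix (or of $I-T_2^\sim T_2$, if the matrix vanishes) and divide it by a spectral factor of its squared norm. This gives a real rational row $T_3$ with $T_3T_3^*=1$ and $T_3T_2^*=0$, such that

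$$
F=GT_2+aT_3,\qquad G:=G_0+T_1Q,\qquad G_0:=F_0T_2^\sim,\qquad a:=F_0T_3^\sim. \tag{4}
$$

The columns $G_0$, $a$ are strictly proper, have no imaginary poles and do not depend on $Q$. The commutation structure of the two noise directions is described by

$$
\sigma:=i\begin{bmatrix}T_2\\T_3\end{bmatrix}J\begin{bmatrix}T_2\\T_3\end{bmatrix}^*=\begin{bmatrix}0&\beta\\\bar\beta&\kappa\end{bmatrix},\qquad -I\preceq\sigma\preceq I. \tag{5}
$$

The zero entry expresses the classical nature of the observation, and the inequalities express the uncertainty principle.

## 3. Quadratic-exponential performance criterion

Fix a risk sensitivity parameter $\theta>0$, and let $\Phi:=FF^*$, $\Psi:=FJF^*$. The problem of [13] is to minimize

$$
\Upsilon(Q):=-\frac1{4\pi}\int\ln\det\big(\cos(\theta\Psi)-\theta\Phi\operatorname{sinc}(\theta\Psi)\big)\,d\lambda \tag{6}
$$

subject to

$$
\operatorname*{ess\,sup}_{\lambda}\ \theta\,\lambda_{\max}\big(\Phi\operatorname{tanc}(\theta\Psi)\big)<1. \tag{7}
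$$

A final letter "c" in the name of a function denotes division by its argument. Controllers satisfying (7) are called *admissible*, and $\Upsilon_*$ is the infimum of (6) over admissible $Q\in\mathcal{RH}_2$. Unlike [13], we neither fix the order nor require $\det\Psi\ne0$. We extend $\Upsilon$ to all of $\mathcal H_2$ by assigning the cost $+\infty$ to frequencies at which the quantity under the supremum in (7) is at least one.

The integral (6) is identified in [11, 13] with the growth rate of $\ln\mathbf E\exp\big(\frac\theta2\int_0^T\mathcal V^{\mathrm T}\mathcal V\,dt\big)$. That identification requires finiteness of these moments and a condition on the finite-horizon commutator operator, which we do not examine. All our results concern the frequency-domain problem (6), (7).

For a matrix $\sigma$ of the form (5) and $M=\begin{bmatrix}w&\bar h\\h&x\end{bmatrix}\succeq0$, define

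$$
H:=\sqrt M\sigma\sqrt M,\qquad N:=\sqrt M\operatorname{tanhc}(H)\sqrt M=M\operatorname{tanhc}(\sigma M),
$$

$$
\delta(M):=\det\cosh(\sigma M)\,\det(I-N)=\det\big(\cosh(\sigma M)-M\operatorname{sinhc}(\sigma M)\big), \tag{8}
$$

$$
\varphi(M):=\begin{cases}-\ln\delta(M)&\text{if }N\prec I,\\+\infty&\text{otherwise.}\end{cases} \tag{9}
$$

The function $\delta$ is entire in the entries of $\sigma$ and $M$. Since $\delta$ vanishes when $N$ has a unit eigenvalue, $e^{-\varphi}$ is jointly continuous in $(\sigma,M)$.

With $Y:=\sqrt\theta\,[\,G\ \ a\,]$, we have $\theta\Phi=YY^*$ and $i\theta\Psi=Y\sigma Y^*$. Put $M=Y^*Y$. The identity $(Y\sigma Y^*)Y=Y\sigma M$ shows that $\theta\Phi\operatorname{tanc}(\theta\Psi)$ and $N$ have the same nonzero eigenvalues. Also, $\det\cos(\theta\Psi)=\det\cosh(\sigma M)$. Hence,

$$
\Upsilon(Q)=\frac1{4\pi}\int\varphi(M)\,d\lambda,\qquad w=\theta|G|^2,\quad h=\theta a^*G,\quad x=\theta|a|^2. \tag{10}
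$$

The entry $x$ cannot be changed by the controller.

## 4. Hidden convexity

Let $\mathcal M_x$ be the convex set of matrices $M\succeq0$ with a given entry $x$.

**Lemma 1.** For every $\sigma$ of the form (5), the following hold.

(i) $\varphi(M)\ge w+x$. If $\varphi(M)<\infty$, then $w\le2+6x$.

(ii) $\varphi$ is convex on $\mathcal M_x$ for every $x\ge0$.

(iii) If $\varphi$ is finite at $M_0,M_1\in\mathcal M_x$ and $0<t\le1$, then $\varphi(tM_0+(1-t)M_1)\le2\varphi(M_0)-\ln t$.

(iv) Where it is finite, $\varphi$ is strictly convex in $w$. Moreover, $\partial_w\varphi\ge\frac12$ there if $x\le x_0$, where $x_0>0$ is an absolute constant.

*Proof.* (i) The condition $N\prec I$ is equivalent to $M\prec H\coth H$. Since $H\coth H\preceq I+|H|$ and $\|H\|\le2\sqrt{wx}+x$, it implies

$$
w\le1+2\sqrt{wx}+x\le1+\tfrac w2+3x .
$$

Let $\mu_j$ be the eigenvalues of $H$, and let $m_j$ be the diagonal entries of $M$ in an orthonormal eigenbasis of $H$. Then $m_j\ge|\mu_j|$, because $M\pm H\succeq0$. We have $\delta=\det\operatorname{sinhc}(H)\det(H\coth H-M)$, so Hadamard's inequality gives

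$$
\delta\le\prod_j\big(e^{-|\mu_j|}-(m_j-|\mu_j|)\operatorname{sinhc}\mu_j\big)\le\prod_je^{-|\mu_j|}(1-m_j+|\mu_j|)\le e^{-\operatorname{Tr}M},
$$

where all the factors are positive.

(ii), (iii) Both assertions are preserved under limits in $\sigma$, so we may assume $\beta\ne0$. Put

$$
\tau:=\mu_1+\mu_2=2\operatorname{Re}(\beta h)+\kappa x,\qquad z:=(\mu_1-\mu_2)^2=\tau^2+4|\beta|^2\det M .
$$

Expanding the last expression yields

$$
z=\kappa^2x^2+4\kappa x\operatorname{Re}(\beta h)+4|\beta|^2xw-4(\operatorname{Im}(\beta h))^2. \tag{11}
$$

Thus, on $\mathcal M_x$, the function $\tau$ is affine, while $z$ is nonnegative and concave.

Let $\psi(z):=\operatorname{sinhc}\sqrt z$ and $\chi:=\det\cosh(\sigma M)=\frac12(\cosh\tau+\cosh\sqrt z)$. Interpolation at the two eigenvalues of $\sigma M$ (and continuity, when they coincide) gives

$$
\chi\tanh(\sigma M)=\tfrac12(\sinh\tau)I+\psi(z)\big(\sigma M-\tfrac\tau2I\big).
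$$

Now $N=\sigma^{-1}\tanh(\sigma M)$, $\det\sigma=-|\beta|^2$ and $\operatorname{Tr}\sigma^{-1}=-\kappa/|\beta|^2$. Therefore,

$$
\chi\operatorname{Tr}N=\psi(z)\operatorname{Tr}M-\frac{\kappa(\sinh\tau-\tau\psi(z))}{2|\beta|^2},\qquad \chi\det N=\frac{\cosh\sqrt z-\cosh\tau}{2|\beta|^2}.
$$

Substitution into $\delta=\chi(1-\operatorname{Tr}N+\det N)$ leads to $2|\beta|^2\delta=\psi(z)\Gamma$, where

$$
\Gamma:=(1+|\beta|^2)\sqrt z\coth\sqrt z-2|\beta|^2\operatorname{Tr}M-\kappa\tau-\frac12\sum_\pm\det(I\mp\sigma)\,e^{\pm\tau-\ln\psi(z)}. \tag{12}
$$

By Euler's expansions,

$$
\sqrt z\coth\sqrt z=1+\sum_{k\ge1}\frac{2z}{z+\pi^2k^2},\qquad \ln\psi(z)=\sum_{k\ge1}\ln\Big(1+\frac z{\pi^2k^2}\Big).
$$

Both functions are increasing and concave in $z\ge0$, and hence concave on $\mathcal M_x$ by (11). The exponentials in (12) are therefore convex. The coefficients $\det(I\mp\sigma)$ are nonnegative by (5), so $\Gamma$ is concave on $\mathcal M_x$.

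It follows that the set $\{M\in\mathcal M_x:\delta>0\}$ is convex. No eigenvalue of $N$ equals one on this connected set, so $N\prec I$ holds either on all of it or nowhere on it. In the second case, $\varphi\equiv+\infty$ on $\mathcal M_x$. In the first case, this set is the domain of $\varphi$, and $\varphi=\ln(2|\beta|^2)-\ln\psi(z)-\ln\Gamma$ is convex. This proves (ii).

For (iii), concavity of $\Gamma$ and the bound $\psi\ge1$ give

$$
\delta(tM_0+(1-t)M_1)\ge t\,\delta(M_0)/\psi(z(M_0)).
$$

It remains to note that $\ln\psi(z)\le|\mu_1|+|\mu_2|\le\operatorname{Tr}M\le\varphi(M)$.

(iv) As a function of $w$, $\varphi$ is convex and analytic on a bounded interval, and it tends to $+\infty$ at the right endpoint. It cannot be affine on a subinterval, so it is strictly convex. If $x=0$, then $h=0$, $(\sigma M)^2=0$ and $\delta=1-w$. By (i) and compactness, $\partial_w\delta\le-\frac12$ on the domain of $\varphi$ for all small $x$, uniformly in $\sigma$. Since $\delta\le1$, we obtain $\partial_w\varphi\ge\frac12$. ∎

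By Lemma 1(i) and (8), condition (7) is equivalent to essential boundedness of the integrand in (10). Also, any $Q$ of finite cost is bounded.

The next lemma is where (A3) is used. It shows that the controller can increase $w$ without changing $h$.

**Lemma 2.** Let $Q\in\mathcal{RH}_2$, and let $\eta\ge0$ be an even integrable rational function of $\lambda$. There are $Q_j\in\mathcal{RH}_2$ such that $G_j:=G_0+T_1Q_j$ satisfy

$$
|G_j|^2=|G|^2+\eta,\qquad a^*G_j=a^*G,\qquad \lim_{j\to\infty}\|Q_j-Q\|^2=\int\eta. \tag{13}
$$

*Proof.* Assume $\eta\not\equiv0$. Since $d\ge2$, the row $a^\sim T_1$ has a real polynomial null vector with coprime entries. Dividing it by a spectral factor of its squared norm gives a stable real rational column $v$ with

$$
|v|=1,\qquad a^*T_1v=0. \tag{14}
$$

Put $g:=v^\sim T_1^\sim G$. Let $\rho$ be a stable real rational spectral factor of $|g|^2+\eta$, which is strictly proper. Then $u:=g/\rho$ satisfies $|u|\le1$ on the axis. Choose a real finite Blaschke product $b$ such that $bu^\sim$ and $buu^\sim$ are stable, and set

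$$
b_j:=b\zeta^j,\qquad k_j:=\rho\,\frac{b_j(1-uu^\sim)}{1+b_ju^\sim},\qquad j\ge1 .
$$

By the maximum principle, $|b_ju^\sim|\le|\zeta|^j<1$ in the open right half-plane. Hence, $k_j$ has no poles there and tends to zero pointwise. On the axis, apart from finitely many points,

$$
g+k_j=\rho\,\frac{u+b_j}{1+b_j\bar u},\qquad\text{so that}\qquad|g+k_j|=|\rho|.
$$

In particular, $|k_j|\le2|\rho|$. Thus, the rational functions $k_j$ are stable and strictly proper, and they converge weakly to zero in $L^2$.

Take $Q_j:=Q+vk_j$. By (14), $a^*G_j=a^*G$ and $|G_j|^2-|G|^2=|g+k_j|^2-|g|^2=\eta$. Finally, $\int|k_j|^2=\int\eta-2\operatorname{Re}\int\bar gk_j\to\int\eta$. ∎

**Theorem 1.** Suppose (A1)–(A3) hold, and let $\theta>0$ be arbitrary. Let $Q',Q''\in\mathcal{RH}_2$ be admissible, with closed loops $F',F''$, and let $0\le t\le1$. Then there is an admissible $Q\in\mathcal{RH}_2$ whose closed loop and cost satisfy

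$$
F^*F=(1-t)F'^*F'+tF''^*F'',\qquad \Upsilon(Q)\le(1-t)\Upsilon(Q')+t\Upsilon(Q'').
$$

*Proof.* Apply Lemma 2 to $(1-t)Q'+tQ''$ with $\eta:=t(1-t)|Q'-Q''|^2$. Each of the resulting controllers has the matrix $M=(1-t)M'+tM''$ in (10). By (4), $F^*F$ is a fixed linear function of $M$. Admissibility and the inequality follow from Lemma 1(ii). ∎

## 5. Necessary and sufficient conditions of global optimality

A *pair* $(Q,p)$ consists of $Q\in\mathcal H_2$ and an even function $p\in L^1(\mathbb R)$ with $p\ge|Q|^2$. Define

$$
\widehat\Upsilon(Q,p):=\frac1{4\pi}\int\ell(\lambda,Q(i\lambda),p(\lambda))\,d\lambda, \tag{15}
$$

where $\ell(\lambda,q,p):=\varphi(M)$ is evaluated at

$$
w=\theta\big(|G_0|^2+2\operatorname{Re}(G_0^*T_1q)+p\big),\qquad h=\theta a^*(G_0+T_1q),\qquad x=\theta|a|^2. \tag{16}
$$

Equivalently, $w=\theta(|G|^2+p-|Q|^2)$, so that $M\succeq0$ and $\Upsilon(Q)=\widehat\Upsilon(Q,|Q|^2)$. Since (16) is affine in $(q,p)$, the minimization of $\widehat\Upsilon$ over pairs is a convex problem. We will use the elementary bounds

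$$
p\le2w/\theta+2|G_0|^2,\qquad w\le2\theta(p+|G_0|^2). \tag{17}
$$

A pair is *admissible* if its integrand is essentially bounded. It is a *Laguerre pair of degree $k$* if $(1+s)Q$ is a real polynomial in $\zeta$, and $(1+\lambda^2)p$ is a real polynomial in $\operatorname{Re}\zeta$, both of degree at most $k$.

For a controller of finite cost, define a real function $\alpha$, a complex function $\gamma$ and a column $R$ by

$$
d\varphi=\alpha\,dw+2\operatorname{Re}(\bar\gamma\,dh),\qquad R:=T_1^*(\alpha G+\gamma a), \tag{18}
$$

where the differential is evaluated at the matrix in (10).

**Theorem 2.** Suppose (A1)–(A3) hold, and let $\theta>0$ be arbitrary. An admissible finite-dimensional controller exists if and only if an admissible pair exists. In that case, the following hold.

**(a) Exact convex reformulation.** The functional $\widehat\Upsilon$ has a unique minimizer $(Q_*,p_*)$, and

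$$
\Upsilon_*=\inf_{Q\in\mathcal H_2}\Upsilon(Q)=\widehat\Upsilon(Q_*,p_*).
$$

The values of the finite-dimensional convex programs over Laguerre pairs of degree $k$ decrease to $\Upsilon_*$ as $k\to\infty$.

**(b) Local minima are global.** If $\Upsilon_*<\Upsilon(Q)<\infty$, then every $\mathcal H_2$-neighbourhood of $Q$ contains an admissible finite-dimensional controller of smaller cost.

**(c) Existence and uniqueness.** Every sequence with $\Upsilon(Q_j)\to\Upsilon_*$ converges weakly to $Q_*$, and

$$
\lim_{j\to\infty}\|Q_j-Q_*\|^2=\int(p_*-|Q_*|^2). \tag{19}
$$

An optimal controller exists in $\mathcal H_2$ if and only if $p_*=|Q_*|^2$, and then it equals $Q_*$. Existence can fail only if $T_1^*G_0+Q_*$ is a scalar multiple of $T_1^*a$ at almost every frequency.

**(d) Optimality conditions.** A controller $Q\in\mathcal H_2$ of finite cost is optimal if and only if $R\in L^1+L^2$ and

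$$
\operatorname{Re}\int R^*V=0\ \text{ for all bounded }V\in\mathcal H_2,\qquad\quad \alpha\ge0\ \text{ almost everywhere.} \tag{20}
$$

If $Q$ is admissible, then $R\in L^2$, and the first condition is the Wiener–Hopf equation $R\perp\mathcal H_2$.

*Proof.* An admissible controller gives the admissible pair $(Q,|Q|^2)$. Conversely, suppose an admissible pair exists. By Lemma 3 of Appendix A, it has finite cost, and every pair $(Q,p)$ of finite cost is approximated by admissible Laguerre pairs. By Lemma 2, the matrix (16) of each such Laguerre pair is realized exactly by finite-dimensional controllers. A diagonal choice gives admissible $Q_j\in\mathcal{RH}_2$ with

$$
\limsup_j\Upsilon(Q_j)\le\widehat\Upsilon(Q,p),\qquad \|Q_j-Q\|^2\to\int(p-|Q|^2). \tag{21}
$$

This proves the feasibility statement, the equality of the infima in (a), and the convergence of the Laguerre programs.

*Proof of (a).* Extend $\widehat\Upsilon$ by $+\infty$ to $\mathcal H_2\times L^2$. It is convex, and it is lower semicontinuous by Fatou's lemma. Hence, it is weakly lower semicontinuous. On a sublevel set, Lemma 1(i) and (17) bound $p$ in $L^1\cap L^\infty$, and therefore bound $(Q,p)$ in $\mathcal H_2\times L^2$. So a minimizer exists.

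Choose $\lambda_0$ such that $x\le x_0$ for $|\lambda|\ge\lambda_0$. At these frequencies, lowering $p$ lowers $\ell$ by Lemma 1(iv). Thus, every minimizer satisfies

$$
p=|Q|^2\quad\text{for almost all }|\lambda|\ge\lambda_0. \tag{22}
$$

The midpoint of two minimizers also satisfies (22). Their first components therefore agree for $|\lambda|\ge\lambda_0$, and hence everywhere, by boundary uniqueness in $\mathcal H_2$. Their second components then agree by strict convexity in $w$.

*Proof of (b).* For $0<t<1$, the pair $(Q_t,p_t):=(1-t)(Q,|Q|^2)+t(Q_*,p_*)$ has cost strictly less than $\Upsilon(Q)$. Both $\|Q_t-Q\|$ and $\int(p_t-|Q_t|^2)$ are $O(t)$. Applying (21) to this pair gives admissible finite-dimensional controllers of smaller cost within distance $O(\sqrt t)$ of $Q$.

*Proof of (c).* Put $p_j:=|Q_j|^2$, and let $\ell_j$, $\ell_*$ be the integrands of $(Q_j,p_j)$, $(Q_*,p_*)$. The pairs $(Q_j,p_j)$ are bounded, and all their weak limit points are minimizers. Hence, they converge weakly to $(Q_*,p_*)$. Weak lower semicontinuity of the integral over $[-r,r]$ implies

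$$
\limsup_j\int_{|\lambda|>r}\ell_j\le\int_{|\lambda|>r}\ell_* .
$$

Since $p_j\le2\ell_j/\theta+2|G_0|^2$, no mass of $p_j$ escapes to infinity, and $\|Q_j\|^2\to\int p_*$. This proves (19). The existence criterion follows from uniqueness in (a).

Now suppose $\eta_*:=p_*-|Q_*|^2$ is not almost everywhere zero, and put $G_*:=G_0+T_1Q_*$. The stable real rational solutions $v$ of (14) span the orthogonal complement of $T_1^*a$ at almost every frequency. It therefore suffices to show that $g:=v^*T_1^*G_*$ vanishes for each such $v$.

Assume that it does not. For a real finite Blaschke product $b$, the function $bg$ is a nonzero element of the scalar Hardy space $H^2$. Hence, $\ln|g|/(1+\lambda^2)$ is integrable, and there is a real outer function $\rho\in H^2$ with $|\rho|^2=|g|^2+\eta_*$. The function $u:=bg/\rho$ lies in the unit ball of $H^\infty$ and is not inner.

By the classical finite interpolation theorem (see [24]), the coset $u+bH^\infty$ has a unique element $u+bk$ of least norm, and this element is a constant multiple of an inner function. Its norm is less than one, since otherwise it would equal $u$. By uniqueness, $k$ is real.

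Replace $Q_*$ with $Q_*+v\rho k$. This preserves $h$ and changes $|G_*|^2$ to

$$
|G_*|^2-|g|^2+|\rho|^2|u+bk|^2<|G_*|^2+\eta_*\quad\text{almost everywhere.}
$$

Choosing $p$ so as to preserve $w$, we obtain a minimizer with $p>|Q|^2$ almost everywhere. This contradicts (22).

*Proof of (d).* Let $Q$ and $Q+V$ have finite cost, so that $V$ is bounded. The tangent inequality for the convex function $\varphi$ gives the pointwise bound

$$
\ell(\lambda,Q+V,|Q+V|^2)-\ell(\lambda,Q,|Q|^2)\ge\theta\big(2\operatorname{Re}(R^*V)+\alpha|V|^2\big). \tag{23}
$$

Integration proves sufficiency.

Conversely, let $Q$ be optimal, so that $(Q,|Q|^2)=(Q_*,p_*)$. If $\alpha<0$ on a set of positive measure, a small increase of $p$ on a suitable symmetric subset would lower $\widehat\Upsilon$. Hence, $\alpha\ge0$.

Next, take an admissible pair with integrand $\ell^\circ\le c$. Let $\ell_t$ be the integrand of its mixture, with weight $t$, with $(Q_*,p_*)$. As $t\downarrow0$, the quotient $(\ell_t-\ell_*)/t$ decreases to a limit $\ell'\le\ell^\circ$. By optimality and monotone convergence, $\int\ell'\ge0$, so $\ell'$ is integrable.

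At frequencies where $\ell_*\ge2c+1$, Lemma 1(iii) with $t=e^{2c+1-\ell_*}$ gives $\ell_t\le\ell_*-1$, whence $\ell'\le-e^{\ell_*-2c-1}$. So $e^{\ell_*}$ is integrable over these frequencies. The derivatives of $\delta$ are bounded on bounded sets, and therefore

$$
|R|\le\mathrm{const}\cdot e^{\ell_*}(|G|+|a|)\in L^1+L^2 .
$$

The same estimate gives $R\in L^2$ for every admissible controller.

Finally, let $V\in\mathcal H_2$ be bounded, and let $o_j$ be the outer function with modulus $\min(1,e^{j-\ell_*})$ and $o_j(1)>0$. Along $Q+to_jV$ with $|t|\le1$,

$$
|\partial_t\delta|\le\mathrm{const}\cdot e^{j-\ell_*}|V|\,(|G|+|a|+|V|).
$$

For small $|t|$, we thus have $\delta\ge\frac12e^{-\ell_*}$. The integrand then stays finite, and its $t$-derivative has an integrable majorant. Differentiation at $t=0$ gives $\operatorname{Re}\int R^*o_jV=0$. Since $|o_j|\le1$ and $o_j(1)\to1$, a subsequence of $o_j$ tends to one almost everywhere. Dominated convergence yields (20). ∎

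An optimal controller in (c) may have infinite order. It satisfies the inequality in (7) at almost every frequency, but we do not claim a uniform margin. The better controllers in (b) may have higher order than $Q$, so (b) says nothing about local minima at a fixed order.

The first condition in (20) is the stationarity condition of [13], extended to variations of every order. The sign condition on $\alpha$ is new, and Section 6 shows that it cannot be omitted.

Inequality (23) also provides a stopping test for gradient descent. Let $Q$ be admissible with $\alpha>0$, and let $R_+$ be the projection of $R$ onto $\mathcal H_2$. Integrating (23) and completing the square gives

$$
0\le\Upsilon(Q)-\Upsilon_*\le\frac\theta{4\pi}\int\frac{|R_+|^2}{\alpha}. \tag{24}
$$

Neither (24) nor the sufficiency of (20) uses (A3), so both remain valid for a single actuator.

## 6. An explicitly solvable cavity filter

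Consider a passive cavity under homodyne detection:

$$
n=m=d=2,\quad \Theta=J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad A=-I,\quad B=-\sqrt2I,\quad D=[\,1\ \ 0\,],\quad C=\sqrt2D,\quad E=0 .
$$

Take $S=\operatorname{diag}(\varepsilon,1)$ and $K=-I$, where $0\le\varepsilon\le1$. Conditions (2) and (A1)–(A3) hold, and $U$ estimates $SX$. We can take $T_1=I$, and let $T_2$, $T_3$ be the rows of $-\zeta I$. The filter has transfer function $-Q$, and the Kalman filter is $Q=0$. With $f(s):=\sqrt2/(1-s)$,

$$
G=\begin{bmatrix}\varepsilon f\\0\end{bmatrix}+Q,\qquad a=\begin{bmatrix}0\\f\end{bmatrix},\qquad \sigma=iJ,\qquad x=\frac{2\theta}{1+\lambda^2}.
$$

Formula (12) reduces to

$$
\delta=\cosh\sqrt z-(w+x)\operatorname{sinhc}\sqrt z,\qquad z=4\big(xw-(\operatorname{Re}h)^2\big). \tag{25}
$$

At $h=0$, we have $\gamma=0$ and $N=\operatorname{tanhc}(\sqrt{xw})\operatorname{diag}(w,x)$, and we write $\alpha=\alpha(x,w)$. If also $w=x$, then $N\prec I$ and $\varphi=2x$. Lemma 1(i) then gives $\alpha(x,x)=1$.

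Every filter has $\|F\|_\infty^2\ge2$, so the classical risk-sensitive problem (with $\Psi$ replaced by zero) is infeasible for $\theta\ge\frac12$. For $0<\varepsilon<1$, the Kalman filter is admissible only while $\tanh(2\varepsilon\theta)<\varepsilon$.

**The case $0<\varepsilon\le1$.** We construct the optimal filter for every $\theta>0$. For $0<\mu\le1$, the strictly convex function $w\mapsto\varphi-\mu x\ln w$, taken at $h=0$, blows up at both ends of its domain. Its unique minimizer is $w=xy$, where

$$
y\,\alpha(x,xy)=\mu,\qquad0<y\le1. \tag{26}
$$

The $y$-derivative of the left-hand side is at least $\alpha>0$. By the implicit function theorem, $y$ is continuous in $(x,\mu)\in[0,2\theta]\times(0,1]$, with $y=\mu$ at $x=0$. Moreover, $y=1$ when $\mu=1$, and $y\le2\mu$ when $x\le x_0$. Hence, some $\mu\in(0,1]$ satisfies

$$
\frac1{2\pi}\int\frac{\ln y}{1+\lambda^2}\,d\lambda=\ln\varepsilon. \tag{27}
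$$

Let $O$ be the outer function with $|O|^2=y$ and $O(1)>0$. Then $O^{\pm1}\in H^\infty$, and $O(1)=\varepsilon$ by (27). Consequently,

$$
Q_*(s)=\frac{\sqrt2\,(O(s)-\varepsilon)}{1-s}\begin{bmatrix}1\\0\end{bmatrix} \tag{28}
$$

belongs to $\mathcal H_2$. It gives $h=0$ and $w=xy$, so it is admissible by compactness of $[0,2\theta]$. Also, $\alpha=\mu/y>0$ and $R=[\,\mu f/\overline O\ \ \ 0\,]^{\mathrm T}$. Since $\overline R\in\mathcal H_2$, we have $R\perp\mathcal H_2$. By Theorem 2, (28) is the unique optimal filter.

**The case $\varepsilon=0$.** The two filters $Q=\pm[\,\sqrt2/(1+s)\ \ \ 0\,]^{\mathrm T}$ give $w=x$ and $h=0$, so they are admissible for all $\theta$. Their midpoint $Q=0$ is inadmissible for $\theta\ge\frac12$. Thus, the problem is indeed nonconvex in $Q$.

At $Q=0$, wherever $x<1$, formula (25) gives

$$
R=0,\qquad \alpha=\frac{1-2x+\frac23x^2}{1-x}.
$$

The Kalman filter is therefore stationary for all $\theta<\frac12$, and gradient descent started there does not move. By (20), it is optimal if and only if $\theta\le(3-\sqrt3)/4$. On the other hand, $\widehat\Upsilon(-Q,p)=\widehat\Upsilon(Q,p)$, so uniqueness forces $Q_*=0$ for every $\theta$. By Theorem 2(c), no optimal filter of any order exists for $\theta>(3-\sqrt3)/4$.

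**One controller output.** Keep the same cavity, but take $d=1$, $S=[\,0\ \ 1\,]$ and $K=-1$. Every finite-dimensional filter has $\Psi(0)=0$ and $\Phi(0)\ge2$, so none is admissible for $\theta\ge\frac12$. However, the pair $(0,|f|^2)$ is admissible for every $\theta$. Hence, (A3) cannot be dropped from Theorem 2.

## 7. Conclusion

For regular plants with one sensor, noise rank at most two and at least two controller outputs, the frequency-domain quadratic-exponential control problem with free controller order is equivalent to a convex program at every risk sensitivity. This program determines feasibility, the optimal value and the existence of an optimal controller. Optimality amounts to a Wiener–Hopf equation together with one scalar sign condition.

For a single actuator, we obtain a lower bound and a sufficient condition of optimality. Several sensors, higher noise rank, and time-varying or nonlinear controllers are not covered.

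## Appendix A. Approximation by Laguerre pairs

**Lemma 3.** Admissible pairs have finite cost. If an admissible pair exists, then every pair $(Q,p)$ of finite cost is the limit in $\mathcal H_2\times L^1$ of admissible Laguerre pairs $(Q_k,p_k)$ with $\limsup_k\widehat\Upsilon(Q_k,p_k)\le\widehat\Upsilon(Q,p)$.

*Proof.* Let $\mathcal P:=\{(q,p):p\ge|q|^2\}$. The data in (5), (16) are continuous on the compactified frequency axis. By Lemma 1(i) and (17), $\ell$ is finite only for $(q,p)$ in a bounded set. Hence, $e^{-\ell}$ is uniformly continuous on $\mathbb R\times\mathcal P$.

Since $\varphi(M)=O(\operatorname{Tr}M)$ near $M=0$, uniformly in $\sigma$, the second bound in (17) gives

$$
\ell\le c\quad\Longrightarrow\quad\ell\le c'\,(p+|G_0|^2+|a|^2), \tag{29}
$$

with $c'$ independent of $(\lambda,q,p)$. Thus, admissible pairs have finite cost. By (29) and generalized dominated convergence, $\widehat\Upsilon$ is continuous in $\mathcal H_2\times L^1$ on the set of pairs with $\ell\le c$.

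Mix the given pair with an admissible one, giving the latter a small weight. The mixture is admissible by Lemma 1(iii), and its cost exceeds $\widehat\Upsilon(Q,p)$ by an arbitrarily small amount, by convexity. We may therefore assume that $\ell\le c$ along $(Q,p)$. It suffices to approximate this pair by Laguerre pairs with $\ell\le c+2$.

First, convolve both components with the Poisson kernel of width $t$. The result is a pair by Jensen's inequality, and its first component is $Q(s+t)$. It is continuous, vanishes at infinity, and tends to $(Q,p)$ in $\mathcal H_2\times L^1$ as $t\to0$.

The value of the smoothed pair at $\lambda$ is within $O(\sqrt t)$ of an average of the values of $(Q,p)$ over $[\lambda-\sqrt t,\lambda+\sqrt t]$, uniformly in $\lambda$. For small $t$, uniform continuity gives $\ell(\lambda,\cdot)\le c+\frac12$ at almost all of these values. By convexity, the same bound holds at their average. Uniform continuity then gives $\ell\le c+1$ along the smoothed pair.

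Denote the smoothed pair again by $(Q,p)$, and put $\eta:=p-|Q|^2$. Replace $Q$ and $\eta$ with $Q/(1+ts)$ and $\eta/(1+t\lambda^2)$, for a new small $t>0$. After this replacement, $(1+s)Q$ belongs to the disc algebra as a function of $\zeta$, and $(1+\lambda^2)\eta$ is a nonnegative continuous function of $\operatorname{Re}\zeta\in[-1,1]$.

Approximate these two functions uniformly by real polynomials, choosing the second polynomial positive on $[-1,1]$, and set $p=|Q|^2+\eta$. This gives a Laguerre pair. The changes made after smoothing are arbitrarily small, both uniformly and in $\mathcal H_2\times L^1$, so $\ell\le c+2$ along this pair. ∎

## References

1. R. L. Hudson, K. R. Parthasarathy. Quantum Ito's formula and stochastic evolutions. *Commun. Math. Phys.* 93, 1984.
2. M. R. James, H. I. Nurdin, I. R. Petersen. $H^\infty$ control of linear quantum stochastic systems. *IEEE Trans. Automat. Control* 53, 2008.
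3. H. M. Wiseman, G. J. Milburn. *Quantum Measurement and Control*. Cambridge University Press, 2010.
4. D. H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control* 18, 1973.
5. P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Adv. Appl. Probab.* 13, 1981.
6. A. Bensoussan, J. H. van Schuppen. Optimal control of partially observable stochastic systems with an exponential-of-integral performance index. *SIAM J. Control Optim.* 23, 1985.
7. D. Mustafa, K. Glover. *Minimum Entropy $H_\infty$ Control*. Springer, 1990.
8. M. R. James. Risk-sensitive optimal control of quantum systems. *Phys. Rev. A* 69, 2004.
9. I. G. Vladimirov, I. R. Petersen, M. R. James. Multi-point Gaussian states, quadratic-exponential cost functionals, and large deviations estimates for linear quantum stochastic systems. arXiv:1707.09302.
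10. I. G. Vladimirov, I. R. Petersen, M. R. James. Risk-sensitive performance criteria and robustness of quantum systems with a relative entropy description of state uncertainty. arXiv:1802.00250.
11. I. G. Vladimirov, I. R. Petersen, M. R. James. Quadratic-exponential functionals of Gaussian quantum processes. arXiv:2103.09279.
12. I. G. Vladimirov, I. R. Petersen. State-space computation of quadratic-exponential functional rates for linear quantum stochastic systems. arXiv:2201.10492.
13. I. G. Vladimirov, M. R. James, I. R. Petersen. Measurement-based feedback control of linear quantum stochastic systems with quadratic-exponential criteria. arXiv:1912.11687.
14. I. G. Vladimirov, I. R. Petersen. Quadratic-exponential coherent feedback control of linear quantum stochastic systems. arXiv:2308.03918.
15. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.
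16. W. Rudin. *Function Theory in Polydiscs*. Benjamin, 1969.
17. J. J. Moré, D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4, 1983.
18. A. Ben-Tal, M. Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Math. Program.* 72, 1996.
19. J. W. Helton, O. Merino. *Classical Control Using $H^\infty$ Methods*. SIAM, 1998.
20. Y. Zheng, C.-F. Pai, Y. Tang. Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting. arXiv:2406.04001.
21. C.-F. Pai, Y. Watanabe, Y. Tang, Y. Zheng. Policy optimization of mixed H2/H-infinity control: Benign nonconvexity and global optimality. arXiv:2603.04843.
22. Y. Zheng, Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875.
23. K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
24. D. Sarason. Generalized interpolation in $H^\infty$. *Trans. Amer. Math. Soc.* 127, 1967.
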